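\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}

\title{Online Sign Identification with Non-Separable Losses:\\ The Price of Unknown Gaps in Thresholding Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a thresholding bandit with a fixed budget, a learner spends $T$ samples on $K$ distributions and then predicts the sign of every mean. We study all losses that are non-decreasing functions of the set of wrong predictions. We characterize the attainable error exponents up to a factor 2. For every such loss we determine exactly what it costs not to know the gaps: the largest fraction of the non-adaptive oracle's exponent that can be guaranteed is $1/r$, where $r$ is the largest size of a minimal set of errors with positive loss. For the probability of making at least $m$ errors, we find the optimal exponent of every instance up to universal constants, as well as the optimal budget at high confidence. Finally, handling all values of $m$ at once costs exactly a factor $1+1/2+\dots+1/K$.
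\end{abstract}

\section{Introduction and related work}

In a fixed budget pure exploration problem, a learner distributes $T$ samples among $K$ unknown distributions, called arms, and is judged only on its final answer. In the thresholding bandit \cite{locatelli,tao}, that answer says for each arm whether its mean lies above or below a threshold.

The usual losses for this problem are the indicator that some sign is wrong \cite{locatelli} and the weighted number of wrong signs \cite{tao,ouhamma}. Both penalize the very first error. Yet a screening campaign or a labeling task is often a success as long as the errors are few, or few in each group of arms. Such a requirement is not a sum of per-arm costs. Ouhamma, Degenne, Gaillard and Perchet \cite{ouhamma} left the treatment of these \emph{non-separable} losses open, and singled out the probability of exceeding a given number of mistakes.

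Tolerating errors changes the problem considerably. Let $\Delta_k$ be the normalized distance between the mean of arm $k$ and the threshold, and let $L_T$ be the number of errors. The algorithms analyzed in \cite{ouhamma} satisfy
\[
\limsup_{T\to\infty}\frac1T\log\E[L_T]\le-\frac14\,\frac{1}{\sum_k1/\Delta_k^2}\:.
\]
This is one quarter of the exponent of the \emph{non-adaptive oracle}, the best fixed allocation chosen with knowledge of the gaps. Suppose now that the learner fails only if it makes at least $m$ errors. With equal gaps, the exponent of the oracle is multiplied by $m$. If $m-1$ gaps tend to zero, it stays bounded away from zero, whereas the guarantee above vanishes. We determine how much of this gain is available to a learner that does not know the gaps.

\subsection{Contributions}

We consider any loss that is a non-decreasing function of the set of misclassified arms. Upper bounds hold for sub-Gaussian arms and lower bounds for Gaussian arms.

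\textbf{A generic algorithm and the attainable exponents~~}
We give a condition, with no sequential aspect, that every attainable collection of error exponents must satisfy. Whenever it holds, an anytime algorithm attains half of these exponents (Theorem~\ref{thm:char}).

\textbf{The exact price of unknown gaps~~}
The \emph{rank} $r$ of a loss is the largest size of a minimal set of errors with positive loss. An explicit algorithm, which needs neither the horizon nor the noise level, obtains at least $1/r$ of the oracle's exponent on every instance. For no loss can any algorithm guarantee a larger fraction (Theorem~\ref{thm:price}). The oracle can therefore be matched if and only if $r=1$, which is the rank of the separable losses.

\textbf{Instance-optimal bounds for a given number of errors~~}
Sort the gaps increasingly and define
\begin{equation}\label{eq:complexities}
H_m=\sum_{k>m}\frac1{\Delta_k^2},\qquad
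\Phi_m=\sum_{k\le m}\frac{1}{m/\Delta_k^2+H_m},\qquad
H_m^{\log}=\sum_{k>m}\frac1{\Delta_k^2}\log_+\frac{\Delta_k^2H_m}{m}\:.
\end{equation}
For the probability of making at least $m$ errors, we attain the exponent $\Phi_m/2$ on all instances. An algorithm that is told the gaps up to their order cannot guarantee more than $8\Phi_m$ (Theorem~\ref{thm:exponent}). For gaps at most 1, the budget needed to bring that probability below $\delta$ is of order
\[
\frac{m+\log(1/\delta)}{\Phi_m}+H_m^{\log}\:.
\]
This is tight up to universal constants for $\delta\le e^{-6m}$, and for $\delta\le1/10$ up to an additional constant rescaling of $m$ (Theorem~\ref{thm:budget}). Lastly, one algorithm attains $\Phi_m/\sum_{k\le K}k^{-1}$ for all $m$ together, and this factor is optimal (Theorem~\ref{thm:all}).

\subsection{Additional related work}

\textbf{Fixed budget identification~~}
Qin \cite{qin} asked whether one algorithm can be optimal on all instances of best arm identification. Degenne \cite{degenne} and Goldberger \cite{goldberger}, following \cite{carpentier}, showed that the non-adaptive oracle cannot be matched in that problem. Komiyama, Tsuchiya and Honda \cite{kth} bounded the exponents by the value of a one-shot game, and introduced delayed tracking, in which samples are stored before they are used. Komiyama, Jang and Honda \cite{kjh} showed that this value is attainable within a factor 2 in best arm identification, and used the fluctuations of batch means to pay for tracking errors. Our Theorem~\ref{thm:lower} and Algorithm~\ref{alg:block} build on these ideas. Those works concern a single correct answer, while a loss that tolerates errors can accept exponentially many.

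\textbf{Tolerating errors~~}
The probability of at least $m$ errors has been studied in sequential multiple testing \cite{song,tsopelakos}. There the learner may choose when to stop, and the criterion is the expected sample size as the error level vanishes. Heckel et al.\ \cite{heckel} study ranking with a Hamming tolerance at fixed confidence, with bounds that match up to logarithmic factors and a rescaling of the tolerance. Entropy terms like $H_m^{\log}$ appear in \cite{chen,tao} for losses that tolerate no error.

\textbf{Networks and covering~~}
The allocation of Section~\ref{sec:price} is a traffic equilibrium in the sense of \cite{beckmann}, and its guarantee is the extremal length of a family of sets \cite{duffin,albin}. The factor $r$ has a counterpart in primal-dual algorithms for covering problems \cite{baryehuda}.

\section{Preliminaries}

Arm $k\in[K]$ produces independent $\sigma$-sub-Gaussian samples with mean $\mu_k\ne0$, and the threshold is $0$. We rescale the samples so that $2\sigma^2=1$. Thus $\E e^{t(X-\mu_k)}\le e^{t^2/4}$ for all real $t$, and the gap is $\Delta_k=|\mu_k|$. A \emph{Gaussian instance} has arms $\mathcal N(\mu_k,1/2)$. After at most $T$ pulls, the algorithm returns signs $\hat s\in\{-1,1\}^K$. The set of wrong signs is $\cE_T$. We write $N_k$ for the number of pulls of arm $k$, $S_k$ for the sum of its samples, $\triangle_K$ for the probability simplex, and $\log_+=\max(\log,0)$.

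A \emph{monotone loss} is $L_T=\ell(\cE_T)$, where $\ell$ is non-decreasing for inclusion and $0=\ell(\emptyset)<\ell([K])<\infty$. Its \emph{failure sets} are the minimal sets with positive loss. They form a family $\cA$, and the rank is $r=\max_{A\in\cA}|A|$. Up to constant factors, $\E[L_T]$ is the probability that $\cE_T$ contains a failure set. The \emph{exponent} of an algorithm on an instance is $\liminf_T-\frac1T\log\E[L_T]$.

A \emph{target} is a function $g(A,\Delta)\ge0$ of a set $A\subseteq[K]$ and of gaps $\Delta\in(0,\infty)^K$. An algorithm, which may depend on $T$, attains $g$ on an instance if
\[
\forall A\subseteq[K],\qquad\limsup_{T\to\infty}\frac1T\log\Pb(A\subseteq\cE_T)\le-g(A,\Delta)\:.
\]
The target is \emph{attainable} if one algorithm attains it on all Gaussian instances. Asking for exponent $f(\Delta)$ for a monotone loss amounts to taking $g(A,\Delta)=f(\Delta)\I\{A\in\cA\}$. Targets can also describe several losses at once, or gap-dependent losses such as $\I\{\sum_{k\in\cE_T}\Delta_k\ge x\}$.

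\subsection{The benchmarks: the oracle and a generic lower bound}

A fixed allocation followed by the empirical signs satisfies $\Pb(A\subseteq\cE_T)\le\exp(-\sum_{k\in A}N_k\Delta_k^2)$, and this rate is exact for Gaussians. The non-adaptive oracle therefore has exponent
\[
\Gamma(\Delta)=\max_{w\in\triangle_K}\min_{A\in\cA}\sum_{k\in A}w_k\Delta_k^2\:.
\]
An adaptive algorithm can also be misled about the gaps. If the means appear to be $q\in\R_+^K$, it settles on some allocation $w$, which has to protect it against every instance that could have produced these observations. Two quantities measure this protection:
\begin{align*}
D(w,q;A,\Delta)&=\sum_{k\notin A}w_k(q_k-\Delta_k)^2+\sum_{k\in A}w_k(q_k^2+\Delta_k^2)\:,\\
\bar D(w,q;A,\Delta)&=\sum_{k\notin A}w_k(q_k-\Delta_k)^2+\sum_{k\in A}w_k(q_k+\Delta_k)^2\:.
\end{align*}
They satisfy $D\le\bar D\le2D$. The results of this section are proved in Appendix~\ref{app:lower}.

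\begin{theorem}\label{thm:lower}
For any algorithm, budget $T$ and $q\in\R_+^K$, there is $w\in\triangle_K$ with the following property. For all $A$ and $\Delta$, some Gaussian instance with gaps $\Delta$ has
\[
\Pb(A\subseteq\cE_T)\ge\exp\Big(-\Big(\sqrt{T\bar D(w,q;A,\Delta)}+\sqrt{K\log2}\Big)^2\Big)\:.
\]
\end{theorem}

\begin{corollary}\label{cor:necessary}
Every attainable target satisfies
\begin{equation}\label{eq:C}
\forall q\in\R_+^K,\quad\exists w\in\triangle_K,\quad\forall A,\Delta:\qquad\bar D(w,q;A,\Delta)\ge g(A,\Delta)\:.\tag{C}
\end{equation}
\end{corollary}

Taking $q=\Delta$ shows that even an adaptive algorithm that knows the gaps cannot guarantee more than $4\Gamma(\Delta)$. This extends to all monotone losses the asymptotic form of the lower bound of \cite{tao,ouhamma}.

\subsection{A good algorithm must share its budget within a failure set}

To avoid a failure set, the oracle needs to classify only one of its arms, and it picks the easiest. A learner to which all these arms look alike cannot make that choice.

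\begin{lemma}\label{lem:price}
For any monotone loss of rank $r$ and any $\alpha>1/r$, no algorithm has exponent at least $\alpha\Gamma(\Delta)$ on all Gaussian instances.
\end{lemma}

\section{Algorithm and upper bound}

Algorithm~\ref{alg:block} turns an \emph{allocation rule} $w:\R_+^K\to\triangle_K$ into an anytime algorithm.\footnote{Rules are Borel measurable. When several allocations meet a definition, we take a Borel selection.} It samples in blocks. Each block gives its arm a credit equal to its size, credits are spent at the rates prescribed by the rule, and an arm is sampled again when its credit runs out. The rule sees only the latest block of each arm, while the final answer uses all blocks.

\begin{algorithm}[h]
\textbf{Input}: an allocation rule $w:\R_+^K\to\triangle_K$.\\[3pt]
For $b=1,2,\dots$ do
\begin{itemize}[nosep,label={-}]
\item if $b\le K$, set $i_b=b$;
\item if $b>K$, let $x_b=\min\{c_k/w_k(q):w_k(q)>0\}$, let $i_b$ attain this minimum, and set $c\leftarrow c-x_bw(q)$;
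\item pull arm $i_b$ exactly $n_b=\lceil b/K\rceil$ times, and let $Y_b$ be the mean of these samples;
\item set $q_{i_b}\leftarrow|Y_b|$ and $c_{i_b}\leftarrow n_b$.
\end{itemize}
When the budget ends, return the sign of each arm's empirical mean over its complete blocks.
\caption{Block tracking}\label{alg:block}
\end{algorithm}

\begin{assumption}\label{ass:rule}
The rule and the target satisfy $D(w(q),q;A,\Delta)\ge g(A,\Delta)$ for all $q$, $A$ and $\Delta$.
\end{assumption}

\subsection{Generic upper bound}

\begin{theorem}\label{thm:generic}
Under Assumption~\ref{ass:rule}, on every instance and for all $T\ge16K$ and $\gamma\ge0$, Algorithm~\ref{alg:block} satisfies
\[
\Pb\big(\exists A\subseteq\cE_T:\ g(A,\Delta)\ge\gamma\big)\le\exp\bigg(-\Big(\sqrt{\gamma\big(T-4\sqrt{KT}\big)}-(KT)^{1/4}\Big)_+^2\bigg)\:.
\]
In particular it attains $g$.
\end{theorem}

The proof, in Appendix~\ref{app:generic}, has two parts.
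\begin{enumerate}[nosep]
\item On every run, the total squared deviation of the block means is at least about $Tg(A,\Delta)$ for each $A\subseteq\cE_T$.
\item This total involves only $O(\sqrt{KT})$ blocks and obeys a chi-square tail bound.
\end{enumerate}

\begin{theorem}\label{thm:char}
If a target $g$ is attainable, it satisfies \eqref{eq:C}. If it satisfies \eqref{eq:C}, then Algorithm~\ref{alg:block} with a suitable rule attains $g/2$ on all sub-Gaussian instances.
\end{theorem}

\begin{proof}
The first claim is Corollary~\ref{cor:necessary}. For the second, the allocations allowed by \eqref{eq:C} form a non-empty compact set whose graph in $q$ is closed, so they admit a Borel selection. Since $D\ge\bar D/2$, this rule satisfies Assumption~\ref{ass:rule} for $g/2$.
\end{proof}

\subsection{An equilibrium rule for any monotone loss}\label{sec:price}

The factor 2 can be avoided when the benchmark is the oracle. Let $\mathcal P\subseteq[0,1]^K$ be the convex hull of the indicator vectors of the failure sets. Given $q$, let $V$ be the set of arms that have $q_k>0$ and lie outside at least one failure set. Define
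\begin{equation}\label{eq:rule}
u(q)\in\argmin_{u\in\mathcal P}\sum_{k\in V}q_k^2\Big(\log\frac1{1-u_k}-u_k\Big),\qquad w(q)=\frac{u(q)}{\sum_ku_k(q)}\:.
\end{equation}
This is a convex program. If the failure sets are all the sets of size $m<K$ and all $q_k$ are positive, its solution is $u_k=\beta/(\beta+q_k^2)$, with $\beta$ such that $\sum_ku_k=m$. The guarantee involves
\[
R(\Delta)=\min_{u\in\mathcal P}\sum_ku_k^2\Delta_k^2\:.
\]

\begin{theorem}\label{thm:price}
For any monotone loss of rank $r$, Algorithm~\ref{alg:block} with rule \eqref{eq:rule} satisfies, on every instance and for all $T\ge16K$,
\[
\E[L_T]\le\ell([K])\exp\bigg(-\Big(\sqrt{\big(T-4\sqrt{KT}\big)R(\Delta)/r}-(KT)^{1/4}\Big)_+^2\bigg)\:,
\]
and $R(\Delta)\ge\Gamma(\Delta)$. Consequently, the exponent $\alpha\Gamma$ is attainable if and only if $\alpha\le1/r$.
\end{theorem}

The proof is in Appendix~\ref{app:price}. For example, split the arms into groups and declare failure if some group $j$ contains $m_j$ errors, where $m_j$ is at most the size of the group. The price of unknown gaps is then $\max_jm_j$, whatever the number of groups. If instead the arms are the edges of a graph and the failure sets are the simple paths between two vertices, the price is the length of the longest such path. In that case $R(\Delta)$ is the effective resistance between the two vertices when edge $k$ has resistance $\Delta_k^2$.

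\section{How many samples for fewer than $m$ errors?}\label{sec:count}

The loss $\I\{|\cE_T|\ge m\}$ has rank $m$, so the oracle can be out of reach by a factor $m$. To see what is possible on each instance, we compare with algorithms that know the gaps but not which arm has which, as in \cite{audibert,chen}. For a given algorithm, let $p_m(\Delta)$ be the maximum of $\Pb(|\cE_T|\ge m)$ over the Gaussian instances whose gaps are a permutation of $\Delta$. Recall the quantities in \eqref{eq:complexities}.

\paragraph{The optimal exponent.}
We use the equilibrium rule for twice the tolerance. If $K\le2m$, let $w(q)$ be uniform. Otherwise let
\begin{equation}\label{eq:rulem}
w(q)=\frac{u}{2m},\qquad u\in[0,1]^K,\quad\sum_ku_k=2m,\quad u_kq_k^2=\beta(1-u_k)\ \text{ for all $k$ and some }\beta\ge0\:.
\end{equation}
If $q$ has at least $2m$ zeros, take $\beta=0$ and let $u$ be the indicator of $2m$ of them. If not, take $u_k=\beta/(\beta+q_k^2)$ with the appropriate $\beta>0$.

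\begin{theorem}\label{thm:exponent}
Algorithm~\ref{alg:block} with this rule has exponent at least $\Phi_m/2$ for the loss $\I\{|\cE_T|\ge m\}$ on every instance. Conversely, for every $\Delta$, every $T$ and every algorithm,
\begin{equation}\label{eq:lowerm}
p_m(\Delta)\ge2^{-m}\exp\big(-8T\Phi_m-4\sqrt{mT\Phi_m}\big)\ge\exp(-3m-10T\Phi_m)\:.
\end{equation}
\end{theorem}

\paragraph{The optimal budget.}
The bound of Theorem~\ref{thm:generic} needs a large budget when $K$ is large. Algorithm~\ref{alg:cap} avoids this, at the cost of worse constants. It combines the index of LSA \cite{tao}, the recommendation rule of \cite{ouhamma}, and a cap that prevents any $m$ arms from taking more than half of the budget.

\begin{algorithm}[h]
\textbf{Inputs}: the budget $T$ and the tolerance $m$. Set $\bar n=\lfloor T/(2m)\rfloor$.\\[3pt]
The index of arm $k$ is $-\infty$ if $N_k=0$, $+\infty$ if $N_k=\bar n$, and $S_k^2/(2N_k)+\log N_k$ otherwise.\\
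While budget remains and some index is below $+\infty$, pull an arm of smallest index.\\
Return the empirical signs at a time when the smallest index was largest.
\caption{Capped index algorithm}\label{alg:cap}
\end{algorithm}

\begin{theorem}\label{thm:cap}
If $T\ge64(K+H_m^{\log})$, Algorithm~\ref{alg:cap} satisfies $\Pb(|\cE_T|\ge m)\le61^m\exp(-T\Phi_m/32)$.
\end{theorem}

\begin{theorem}\label{thm:budget}
Let $\delta\in(0,1)$ and $\cT_m(\delta)=(m+\log(1/\delta))/\Phi_m+H_m^{\log}$. There is a universal constant $C$ such that the following hold for every $\Delta$.
\begin{enumerate}[nosep,label=(\alph*)]
\item If all gaps are at most $1$ and $T\ge C\,\cT_m(\delta)$, Algorithm~\ref{alg:cap} has $\Pb(|\cE_T|\ge m)\le\delta$.
\item If $\delta\le e^{-6m}$, any algorithm with $p_m(\Delta)\le\delta$ has $T\ge\cT_m(\delta)/C$.
\item If $\delta\le1/10$ and $32m\le K$, any algorithm with $p_m(\Delta)\le\delta$ has $T\ge\cT_{32m}(\delta)/C$.
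\end{enumerate}
\end{theorem}

These three theorems are proved in Appendices~\ref{app:upperm} and~\ref{app:lowerm}.

\paragraph{All tolerances at once.}
A learner may wish to control the whole distribution of its number of errors. Let $\Lambda_K=\sum_{k\le K}1/k$, and consider the rule that gives weight $1/(j\Lambda_K)$ to the arm with the $j$-th smallest $q_k$. These weights are classical in best arm identification \cite{audibert,abbasi}.

\begin{theorem}\label{thm:all}
Algorithm~\ref{alg:block} with this rule satisfies, on every instance,
\[
\forall m\in[K],\qquad\limsup_{T\to\infty}\frac1T\log\Pb(|\cE_T|\ge m)\le-\frac{\Phi_m}{\Lambda_K}\:.
\]
No algorithm satisfies this on all Gaussian instances with $\Lambda_K$ replaced by a smaller positive number.
\end{theorem}

The proof is in Appendix~\ref{app:all}.

\section*{Discussion}

The prices $r$ and $\Lambda_K$ are exact. Theorem~\ref{thm:char} leaves a factor 2, and we did not optimize the constants of Theorems~\ref{thm:exponent}--\ref{thm:budget}. For $\delta>e^{-6m}$, our budget bounds match only after rescaling $m$. Guessing an arm at random succeeds half of the time, and a finer analysis of that regime would have to account for this.

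Our losses treat false positives and false negatives alike. Under a criterion such as the false discovery proportion, the empirical signs need not be the right answer, and the proof of Theorem~\ref{thm:generic} relies on them. We do not know whether Theorem~\ref{thm:char} extends to such criteria.

\appendix

\section{Lower bounds}\label{app:lower}

In all lower bounds we assume, without loss of generality, that exactly $T$ pulls are made.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Run the algorithm on Gaussian arms with means $q$. For some $s\in\{-1,1\}^K$, the event $G=\{\hat s=s\}$ has probability $e^{-a}$ with $a\le K\log2$. Let $\tilde\E$ be the expectation conditional on $G$, and set $w_k=\tilde\E[N_k]/T$.

Given $A$ and $\Delta$, let $\mu_k=-s_k\Delta_k$ for $k\in A$ and $\mu_k=\Delta_k$ otherwise. Under $\mu$, the event $G$ implies $A\subseteq\cE_T$. The log-likelihood ratio of $q$ against $\mu$ is $W+M$, where
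\[
W=\sum_kN_k(q_k-\mu_k)^2,\qquad M=2\sum_k(q_k-\mu_k)(S_k-N_kq_k)\:.
\]
For $t>0$, the Gaussian exponential martingale gives $\E_qe^{tM-t^2W}=1$, hence $\tilde\E e^{tM-t^2W}\le e^a$. By Jensen's inequality, $\tilde\E M\le t\tilde\E W+a/t$, and optimizing in $t$ yields $\tilde\E M\le2(a\tilde\E W)^{1/2}$. By Jensen's inequality again,
\[
\Pb_\mu(G)=e^{-a}\,\tilde\E e^{-W-M}\ge\exp\Big(-\big((\tilde\E W)^{1/2}+a^{1/2}\big)^2\Big)\:.
\]
Finally, $\tilde\E W\le T\bar D(w,q;A,\Delta)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:necessary}]
Fix $q$, and take a sequence of budgets along which the allocations of Theorem~\ref{thm:lower} converge to some $w$. Given $A$ and $\Delta$, only $2^K$ Gaussian instances have gaps $\Delta$, so one of them satisfies the bound for infinitely many of these budgets. Attaining $g$ on that instance forces $g(A,\Delta)\le\bar D(w,q;A,\Delta)$.
\end{proof}

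\begin{proof}[Proof of Lemma~\ref{lem:price}]
Suppose that $\alpha\Gamma$ is attainable. Let $A$ be a failure set of size $r$ and let $\varepsilon>0$. Apply \eqref{eq:C} with $q_k=0$ on $A$ and $q_k=1/\varepsilon$ elsewhere. Some $a\in A$ has $w_a\le1/r$. Take $\Delta_a=1$, $\Delta_k=\varepsilon$ on $A\setminus\{a\}$, and $\Delta_k=1/\varepsilon$ outside $A$. Then $\bar D(w,q;A,\Delta)\le1/r+\varepsilon^2$.

By minimality of $A$, every failure set contains $a$ or an arm outside $A$. Sampling these arms proportionally to $1/\Delta_k^2$ shows that $\Gamma(\Delta)\ge1/(1+K\varepsilon^2)$. Hence $\alpha\le(1/r+\varepsilon^2)(1+K\varepsilon^2)$ for all $\varepsilon>0$.
\end{proof}

\section{Loss upper bound}

For $t\in[0,1)$ and $x,y\ge0$, we will repeatedly use
\begin{equation}\label{eq:basic}
tx^2-\frac t{1-t}\,y^2\le(x-y)_+^2\:,\quad\text{with equality for the supremum over }t.
\end{equation}
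Indeed, the left side equals $(x-y)^2-(1-t)(x-y/(1-t))^2$, and it is non-positive when $x\le y$.

\subsection{Proof of Theorem~\ref{thm:generic}}\label{app:generic}

The number $B$ of complete blocks is deterministic. Since $T\ge\sum_{b\le B}b/K$, we have $B\le\sqrt{2KT}$. Define
\[
Z=\sum_{b\le B}n_b(Y_b-\mu_{i_b})^2\:.
\]

\paragraph{Errors force a large deviation.}
The total credit issued is $\sum_{b\le B}n_b\ge T-(n_{B+1}-1)\ge T-B$. At most $Kn_B\le B+K$ of it is unspent after block $B$. Step $b$ spends $x_b$, so
\[
\sum_{K<b\le B}x_b\ge T-2B-K\ge T-4\sqrt{KT}\:.
\]
Fix $A\subseteq\cE_T$. Let $f_k(y)=y^2+\Delta_k^2$ for $k\in A$, and $f_k(y)=(y-\Delta_k)^2$ otherwise. Let $q^b$ be the value of $q$ used at step $b$. The credit from block $b$ is spent only while $q_{i_b}=|Y_b|$, and $f_k\ge0$. This gives the first inequality in
\[
\sum_{K<b\le B}x_bw_k(q^b)f_k(q_k^b)\le\sum_{b\le B:\,i_b=k}n_bf_k(|Y_b|)\le\sum_{b\le B:\,i_b=k}n_b(Y_b-\mu_k)^2\:.
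\]
For $k\notin A$, the second inequality holds term by term. For $k\in A$, it holds because a wrong sign implies $\mu_k\sum_{b\le B:\,i_b=k}n_bY_b\le0$. Summing over $k$ and using Assumption~\ref{ass:rule},
\[
Z\ge\sum_{K<b\le B}x_bD(w(q^b),q^b;A,\Delta)\ge\big(T-4\sqrt{KT}\big)\,g(A,\Delta)\:.
\]

\paragraph{Large deviations are rare.}
Given the past, $\xi=\sqrt{n_b}(Y_b-\mu_{i_b})$ satisfies $\E e^{t\xi}\le e^{t^2/4}$ for all real $t$. For $t\in[0,1)$ and an independent standard normal $\zeta$, still given the past,
\[
\E e^{t\xi^2}=\E e^{\sqrt{2t}\,\zeta\xi}\le\E e^{t\zeta^2/2}=(1-t)^{-1/2}\le\exp\Big(\frac{t}{2(1-t)}\Big)\:.
\]
Thus $\Pb(Z\ge z)\le\exp(-tz+\frac t{1-t}\frac B2)$. By \eqref{eq:basic}, $\Pb(Z\ge z)\le\exp(-(\sqrt z-\sqrt{B/2})_+^2)$. We conclude by taking $z=\gamma(T-4\sqrt{KT})$ and using $B/2\le\sqrt{KT}$.\qed

\subsection{Proof of Theorem~\ref{thm:price}}\label{app:price}

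\paragraph{The rule satisfies Assumption~\ref{ass:rule}.}
The objective in \eqref{eq:rule} is lower semi-continuous, and finite at the average of the indicator vectors. A minimizer $u$ therefore exists and has $u_k<1$ on $V$. The gradient at $u$ has coordinates $z_k=q_k^2u_k/(1-u_k)$ for $k\in V$ and $z_k=0$ otherwise. Fix $A\in\cA$. First-order optimality gives
\begin{equation}\label{eq:foc}
\sum_kz_k\big(\I\{k\in A\}-u_k\big)\ge0\:.
\end{equation}
We claim that
\begin{align*}
u_k(q_k^2+\Delta_k^2)&\ge u_k^2\Delta_k^2+z_k(1-u_k)&&\text{for }k\in A,\\
u_k(q_k-\Delta_k)^2&\ge u_k^2\Delta_k^2-z_ku_k&&\text{for }k\notin A.
\end{align*}
The first line follows from $u_k\le1$ and $z_k(1-u_k)\le u_kq_k^2$. If $k\in V$, the second line follows from \eqref{eq:basic} with $t=u_k$. If $k\notin V$ and $k\notin A$, then $q_k=0$ and it follows from $u_k\le1$.

We sum these inequalities and use \eqref{eq:foc}. Since $\sum_ku_k\le r$, we have $w(q)\ge u/r$ coordinatewise, and so
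\[
r\,D(w(q),q;A,\Delta)\ge\sum_ku_k^2\Delta_k^2\ge R(\Delta)\:.
\]
Theorem~\ref{thm:generic} with $g(A,\Delta)=\I\{A\in\cA\}R(\Delta)/r$ gives the bound on $\E[L_T]$.

\paragraph{Comparison with the oracle.}
Let $u^*$ attain $R(\Delta)$, and write $u^*_k=\Pb(k\in A^*)$ for a random failure set $A^*$. First-order optimality gives $\sum_{k\in A}u_k^*\Delta_k^2\ge R(\Delta)$ for all $A\in\cA$. The left side has expectation $R(\Delta)$ when $A=A^*$, so equality holds on the support of $A^*$. Each arm with $u_k^*>0$ belongs to a set in this support, hence $u_k^*\Delta_k^2\le R(\Delta)$ for all $k$. For any $w\in\triangle_K$,
\[
\min_{A\in\cA}\sum_{k\in A}w_k\Delta_k^2\le\E\sum_{k\in A^*}w_k\Delta_k^2=\sum_kw_ku_k^*\Delta_k^2\le R(\Delta)\:.
\]
Thus $\Gamma\le R$, and $\Gamma/r$ is attainable. Lemma~\ref{lem:price} gives the converse.\qed

\section{Number of errors: upper bounds}\label{app:upperm}

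In Appendices~\ref{app:upperm} and~\ref{app:lowerm}, we write $v_k=\Delta_k^2$, sorted increasingly, and $H=H_m$. We will use
\begin{equation}\label{eq:phi}
\Phi_m\le\Psi:=\sum_{k\le m}\min\Big(\frac{v_k}m,\frac1H\Big)\le2\Phi_m\:,\qquad H\Phi_m\le m\:.
\end{equation}

\subsection{The exponent in Theorem~\ref{thm:exponent}}

By Theorem~\ref{thm:generic}, it suffices to show that $D=D(w(q),q;A,\Delta)\ge\Phi_m/2$ when $|A|=m$. If $K\le2m$, then $D\ge\sum_{k\le m}v_k/(2m)\ge\Phi_m/2$.

Let $K>2m$, and let $u,\beta$ be as in \eqref{eq:rulem}. Write $2mD=\sum_kd_k$, where $d_k=u_k(q_k-\Delta_k)^2$ for $k\notin A$, and
\[
d_k=u_kv_k+(1-u_k)\beta\ge\min(v_k,\beta)\qquad\text{for }k\in A.
\]
Fix $t\in[0,1)$. For $k>m$, let $t_k=tv_{m+1}/v_k\le t$. We claim that for these arms
\begin{equation}\label{eq:dk}
d_k\ge t_kv_ku_k-\frac{t_k}{1-t_k}\beta+\I\{k\in A\}\min(v_k,\beta)\:.
\end{equation}
For $k\notin A$, this follows from \eqref{eq:basic} and $u_kq_k^2\le\beta$. For $k\in A$, we have $d_k-t_kv_ku_k\ge\min((1-t_k)v_k,\beta)$. If this minimum is $\beta$, the claim follows. Otherwise $\beta t_k/(1-t_k)\ge t_kv_k$, and adding this to $(1-t_k)v_k$ gives $v_k$, which again proves the claim.

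Since $\sum_{k>m}u_k\ge m$, summing over all arms yields
\[
2mD\ge v_{m+1}\Big(tm-\frac t{1-t}\beta H\Big)+\sum_{k\le m}\min(v_k,\beta)\:.
\]
Let $z=(1-\sqrt{\beta H/m})_+$. By \eqref{eq:basic}, the supremum of the first term over $t$ is $mv_{m+1}z^2$. Therefore
\[
2mD\ge\sum_{k\le m}\min(v_k,\beta+v_kz^2)\:.
\]
By Cauchy--Schwarz, $1\le(\sqrt{\beta H/m}+z)^2\le(\beta+v_kz^2)(H/m+1/v_k)$. Each term of the sum is thus at least $m/(m/v_k+H)$, and $2mD\ge m\Phi_m$.\qed

\subsection{Proof of Theorem~\ref{thm:cap}}

We follow the two-step scheme of \cite{ouhamma}. Note that $\bar n\ge T/(4m)$. If $K\le2m$, every arm is pulled $\bar n$ times, and the probability of at least $m$ errors is at most $\binom Km\exp(-\bar n\sum_{k\le m}v_k)\le4^me^{-T\Phi_m/4}$. If $T<64H$, the claimed bound exceeds 1 by \eqref{eq:phi}. We may therefore assume $H>0$ and $T\ge32(K+H+H_m^{\log})$. Set
\[
\lambda=\frac T{32H}\ge1,\qquad\kappa=\frac mHe^{-\lambda},\qquad y_k=\frac{v_kH}m,\qquad\text{so that}\quad\sum_{k>m}\frac1{y_k}=m\:.
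\]
Draw the samples of each arm in advance. Let $S_{k,n}$ be the sum of the first $n$ samples of arm $k$, and $I_k(n)$ the corresponding index. Let $\tau_k\le\bar n$ be the first $n$ with $I_k(n)\ge\log(1/\kappa)$.

As long as some index is below $\log(1/\kappa)$, no arm is pulled more than $\tau_k$ times. If $\sum_k\tau_k\le T$, all indices are therefore at least $\log(1/\kappa)$ at some time, and hence also at the time used for the recommendation.

\paragraph{All indices become large.}
Let $k>m$ and $\lambda_k=\lambda+\log_+y_k\ge\log(v_k/\kappa)$. For an integer $n\ge1/v_k$, the event $\tau_k>n$ implies $S_{k,n}^2<2n\lambda_k$. By Hoeffding's inequality and \eqref{eq:basic},
\[
\Pb(\tau_k>n)\le\exp\big(-(\sqrt{nv_k}-\sqrt{2\lambda_k})_+^2\big)\le\exp(2\lambda_k-nv_k/2)\:.
\]
The $\tau_k$ are independent, so they can be coupled with independent standard exponential variables $Z_k$ in such a way that $\tau_k\le1+(1+4\lambda_k+2Z_k)/v_k$. The first $m$ arms contribute at most $m\bar n\le T/2$. Hence
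\[
\sum_k\tau_k\le\frac T2+K+H+4H_m^{\log}+4\lambda H+2\sum_{k>m}\frac{Z_k}{v_k}\le\frac{3T}4+2\sum_{k>m}\frac{Z_k}{v_k}\:.
\]
We apply Chernoff's bound with parameter $v_{m+1}/2$, using $1/(1-x)\le e^{2x}$ on $[0,1/2]$:
\begin{equation}\label{eq:overflow}
\Pb\Big(\sum_k\tau_k>T\Big)\le\Pb\Big(\sum_{k>m}\frac{Z_k}{v_k}>\frac T8\Big)\le e^{v_{m+1}(H-T/16)}\le e^{-Tv_{m+1}/32}\le e^{-T\Phi_m/32}\:.
\end{equation}

\paragraph{Few arms with a large index are wrong.}
Let $F_k$ be the event that some $n\in[\bar n]$ has $I_k(n)\ge\log(1/\kappa)$ and $\mu_kS_{k,n}\le0$. These events are independent. The case $n=\bar n$ has probability at most $e^{-\bar nv_k}\le e^{-8\lambda y_k}$.

Now consider $n<\bar n$ in $[N,2N)$, where $N$ is a power of 2. On the event in question, $S_{k,n}$ deviates from its mean, in the direction opposite to $\mu_k$, by $n\Delta_k+|S_{k,n}|$. The square of this deviation is at least $N^2v_k+2N\log_+(1/(2\kappa N))$. By the maximal form of Hoeffding's inequality, a one-sided deviation $x$ occurs before time $2N$ with probability at most $e^{-x^2/(2N)}$. The range $[N,2N)$ thus contributes at most $2\kappa Ne^{-Nv_k/2}\le4\kappa\int_{N/2}^Ne^{-xv_k/2}dx$. Summing over $N$,
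\[
\Pb(F_k)\le8e^{-\lambda}/y_k+e^{-8\lambda y_k}\:.
\]
Let $\varepsilon_k=e^{-\lambda\min(y_k,1)}$, which is non-increasing in $k$. We draw two consequences.
\begin{itemize}[nosep]
\item Since $e^{-8\lambda y_k}\le\varepsilon_ke^{-y_k}\le\varepsilon_k/y_k$, we have $\Pb(F_k)\le9\varepsilon_k/y_k$. Hence $\sum_{k>m}\Pb(F_k)\le9m\varepsilon_m$.
\item For all $k$, $\Pb(F_k)\le13\varepsilon_k$. For $y_k\ge1$ this follows from the first point. For $y_k<1$, use $\min(1,e^{-\lambda}/y_k)\le(e^{-\lambda}/y_k)^{y_k}\le e^{1/e}\varepsilon_k$.
\end{itemize}
We take a union bound over the sets of $m$ arms, grouped by their number $i$ of arms outside $[m]$. At least $m$ of the $F_k$ occur with probability at most
\[
\sum_{i=0}^m\binom mi13^{m-i}\Big(\prod_{k\le m-i}\varepsilon_k\Big)\frac{(9m\varepsilon_m)^i}{i!}\le(22e)^m\prod_{k\le m}\varepsilon_k\le60^me^{-T\Psi/32}\:,
\]
where we used $m^i/i!\le e^m$. Adding \eqref{eq:overflow} and using $\Psi\ge\Phi_m$ completes the proof.\qed

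\section{Number of errors: lower bounds}\label{app:lowerm}

As in \cite{tao}, we give the arms independent uniform signs $s_k$. Relative to arms of mean zero, the likelihood of a history is $\prod_k\exp(2s_k\Delta_kS_k-N_kv_k)$. Given the history and the answer, the signs are therefore independent, and arm $k$ is wrong with probability at least
\[
\rho_k=\frac1{1+e^{4\Delta_k|S_k|}}\ge\frac12e^{-4\Delta_k|S_k|}\:.
\]
Moreover, $S_k-N_k\mu_k$ has second moment $\E[N_k]/2$, so
\begin{equation}\label{eq:S}
\E|S_k|\le|\mu_k|\,\E[N_k]+\sqrt{\E[N_k]/2}\:.
\end{equation}

\subsection{Proof of the lower bound in Theorem~\ref{thm:exponent}}

Let $j$ be the number of $k\le m$ with $v_kH\le m$. Let $\bar v$ be the average of $v_1,\dots,v_j$ (zero if $j=0$), and let $\gamma=(m-j)/H$ (zero if $j=m$). Then $\Psi=j\bar v/m+\gamma$, and $\bar vH\le m$ gives $\max(\bar v,\gamma)\le\Psi$.

For a permutation $\pi$ of $[j]$, let $\Pb_\pi$ be the model with random signs in which arm $k\le j$ has gap $\Delta_{\pi(k)}$. Let $\mathbb Q$ be the model in which the first $j$ arms have mean zero and the others are unchanged. Let $U$ consist of the $m-j$ arms $k>m$ with the smallest $\Delta_k|S_k|$.

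Such a set exists and satisfies $\sum_{k\in U}\Delta_k|S_k|\le\sum_{k>m}(\gamma/v_k)\Delta_k|S_k|$. Indeed, if $j<m$ then $v_k>m/H$ for all $k>m$, so the weights $\gamma/v_k$ lie in $[0,1]$ and sum to $m-j$.

Keeping only the sign patterns that make all arms of $[j]\cup U$ wrong, the likelihood formula gives $\Pb_\pi(|\cE_T|\ge m)\ge2^{-m}\E_{\mathbb Q}e^{-X_\pi}$, where
\[
X_\pi=\sum_{k\le j}\big(N_kv_{\pi(k)}+2\Delta_{\pi(k)}|S_k|\big)+4\gamma\sum_{k>m}\frac{|S_k|}{\Delta_k}\:.
\]
Let $T_0=\sum_{k\le j}\E_{\mathbb Q}N_k$ and $T_1=\sum_{k>m}\E_{\mathbb Q}N_k$. We average over $\mathbb Q$ and an independent uniform $\pi$. By \eqref{eq:S} and Cauchy--Schwarz,
\[
\E X_\pi\le\bar vT_0+\sqrt{2j\bar vT_0}+4\gamma T_1+\sqrt{8(m-j)\gamma T_1}\le4\Psi T+\sqrt{8m\Psi T}\:.
\]
Jensen's inequality and $\Psi\le2\Phi_m$ give the first inequality of \eqref{eq:lowerm}. The second follows from $4\sqrt{mT\Phi_m}\le2m+2T\Phi_m$.\qed

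\subsection{Proof of Theorem~\ref{thm:budget}}

\begin{lemma}\label{lem:entropy}
If an algorithm has $p_m(\Delta)\le1/10$, then $H_m^{\log}\le6H_m+11T$. If in addition $32m\le K$, then $m/\Phi_{32m}\le20T$.
\end{lemma}

\begin{proof}
Use random signs and let $G=\{\sum_k\rho_k\le2m\}$. Outside $G$, the multiplicative Chernoff bound shows that the conditional probability of at least $m$ errors is at least $1-e^{-m/4}>1/5$. Hence $\Pb(G)\ge1/2$.

With $y_k=v_kH/m$, we have
\[
\log_+y_k\le\log(1/\rho_k)+\log_+(\rho_ky_k)\le\log2+4\Delta_k|S_k|+\rho_ky_k\:.
\]
Divide by $v_k$ and sum over $k>m$. On $G$, this gives $H_m^{\log}\le3H+4W$, where $W=\sum_{k>m}|S_k|/\Delta_k$. By \eqref{eq:S}, $\E W\le T+\sqrt{TH/2}$. Therefore $H_m^{\log}\le3H+8T+8\sqrt{TH/2}\le6H+11T$.

For the second claim, let $\tilde v_k=\max(v_k,v_{16m})$ and $\tilde H=\sum_k1/\tilde v_k=16m/v_{16m}+H_{16m}$. On $G$, at most $8m$ arms have $\rho_k\ge1/4$, and they account for at most half of $\tilde H$. The other arms have $\Delta_k|S_k|\ge1/4$. Thus $\tilde W=\sum_k\Delta_k|S_k|/\tilde v_k$ is at least $\tilde H/8$ on $G$. By \eqref{eq:S},
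\[
\tilde H/16\le\E\tilde W\le T+\sqrt{T\tilde H/2}\le5T+\tilde H/32\:,
\]
so $\tilde H\le160T$. Each of the last $16m$ terms of $\Phi_{32m}$ is at least $1/(2\tilde H)$. Hence $m/\Phi_{32m}\le\tilde H/8\le20T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:budget}]
(a) If all gaps are at most 1, then $m/\Phi_m\ge m+H_m\ge K$. Theorem~\ref{thm:cap} then gives the claim for $T\ge132\,\cT_m(\delta)$.

(b) By \eqref{eq:lowerm}, $10T\Phi_m\ge\log(1/\delta)-3m\ge\frac37(m+\log(1/\delta))$. So the first term of $\cT_m(\delta)$ is at most $24T$. Then $H_m\le m/\Phi_m\le24T$, and Lemma~\ref{lem:entropy} gives $H_m^{\log}\le155T$.

(c) Let $m'=32m$. Lemma~\ref{lem:entropy} gives $H_{m'}\le m'/\Phi_{m'}\le640T$. Since $p_{m'}(\Delta)\le p_m(\Delta)\le\delta$, we can apply \eqref{eq:lowerm} and Lemma~\ref{lem:entropy} to $m'$. They give $\log(1/\delta)/\Phi_{m'}\le10T+3m'/\Phi_{m'}$ and $H_{m'}^{\log}\le6H_{m'}+11T$. Every term of $\cT_{m'}(\delta)$ is therefore at most a universal constant times $T$.
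\end{proof}

\section{Extension to all tolerances}\label{app:all}

\paragraph{Upper bound in Theorem~\ref{thm:all}.}
We check Assumption~\ref{ass:rule} for $g(A,\Delta)=\Phi_{|A|}/\Lambda_K$, with $\Phi_0=0$. Number the arms so that $q_1\le\dots\le q_K$ and $w_k=1/(k\Lambda_K)$. The values $v_k=\Delta_k^2$ are no longer sorted. Fix $A$ of size $m\ge1$, and let $J$ be a set of $m$ arms with the smallest gaps. Let $\pi$ be an involution that exchanges $A\setminus J$ with $J\setminus A$ and fixes the other arms, so that $\pi(A)=J$.

For $a\in A$, set $n_a=\max(a,m)$. Choose a set $U_a$ of $n_a-m$ arms $k\notin A$ with $k\le n_a$ and $\pi(k)\le n_a$. This is possible because an excluded arm of $[n_a]$ either lies in $A\cap[n_a]$ or is mapped by $\pi$ into $A\setminus[n_a]$, so that at most $m$ arms are excluded.

The set $\pi(U_a)$ is disjoint from $J$, hence $H_m\ge\sum_{k\in U_a}1/v_{\pi(k)}$. The inequality between harmonic and arithmetic means gives
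\[
\Phi_m=\sum_{a\in A}\frac1{m/v_{\pi(a)}+H_m}\le\sum_{a\in A}\frac1{n_a^2}\Big(mv_{\pi(a)}+\sum_{k\in U_a}v_{\pi(k)}\Big)=\sum_k\theta_kv_{\pi(k)}\:,
\]
where $\theta_a=m/n_a^2$ for $a\in A$, and $\theta_k=\sum_{a:\,k\in U_a}1/n_a^2$ for $k\notin A$.

We can remove $\pi$ from the last sum. Let $b\in A\setminus J$ and $k=\pi(b)$, so that $v_k\le v_b$. If $k\in U_a$, then $b\le n_a$ and hence $n_b\le n_a$. Thus $\theta_k\le m/n_b^2=\theta_b$, and $\theta_bv_k+\theta_kv_b\le\theta_bv_b+\theta_kv_k$. It follows that
\[
\Phi_m\le\sum_{a\in A}\frac1{n_a^2}\Big(mv_a+\sum_{k\in U_a}v_k\Big)\:.
\]
If $a\le m$, the term of index $a$ is $v_a/m\le v_a/a$. If $a>m$, each of the $a-m$ arms $k\in U_a$ has $k\le a$, and by Cauchy--Schwarz $v_k\le\frac a{a-m}q_a^2+\frac am(\Delta_k-q_k)^2$. In both cases the term of index $a$ is at most
\[
\frac{v_a+q_a^2}a+\frac1m\sum_{k\notin A}\frac{(\Delta_k-q_k)^2}k\:.
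\]
Summing over $a\in A$ gives $\Phi_m\le\Lambda_KD(w,q;A,\Delta)$, and Theorem~\ref{thm:generic} applies.

\paragraph{Lower bound in Theorem~\ref{thm:all}.}
We use widely separated scales, as in \cite{goldberger}. Suppose that the target $\alpha\Phi_{|A|}$ is attainable. Let $M>1$, and let $w$ be given by \eqref{eq:C} for $q_k=M^{2k}$. For each $m$, take $A=[m]$ and let $\Delta$ equal $q$ except that $\Delta_m=M^{2m+1}$. As $M\to\infty$, uniformly in $w$,
\[
\bar D(w,q;A,\Delta)\le\Delta_m^2\big(w_m+O(1/M)\big),\qquad\Phi_m\ge\frac{\Delta_m^2}{m+K/M^2}\:.
\]
Hence $w_m\ge\alpha/m-o(1)$ for all $m\in[K]$. Summing over $m$ and letting $M\to\infty$ gives $\alpha\Lambda_K\le1$.\qed

\end{document}
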